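# HOW SPHERICAL IS SPHERICAL ENOUGH? A THRESHOLD AT CONDITION NUMBER 2 FOR GREEDY LEARNING RATES AND MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing the learning rate and momentum to minimize the next expected loss is optimal on a noiseless quadratic. Wu et al. (2018) showed that it can fail under gradient noise, and suggested that preconditioning or large batches might restore it. We determine how far these remedies reach on quadratics with additive noise. For condition number at most $\kappa$, consider the worst-case ratio between the expected losses (irreducible part included) of the greedy schedule and the best deterministic schedule after $T$ steps. We prove that it equals $\sum_{j<T}(\kappa-1)^{2j}$, up to constants depending only on an upper bound for $\kappa$. The ratio is therefore bounded for $\kappa<2$, linear in $T$ at $\kappa=2$, and exponential for $\kappa>2$. The lower bounds persist as the batch size tends to infinity. For geometric spectra, in a specified scaling of dimension and batch size, we also find the exact exponent of the number of steps needed when no component of the loss may exceed its initial value.

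## 1 INTRODUCTION

Meta-optimizers usually judge hyperparameters by the loss a few steps ahead. Wu et al. (2018) identified the resulting *short-horizon bias* and studied it on a noisy quadratic. They noted two settings where one-step greedy tuning is optimal: deterministic problems, and spherical ones (for SGD without momentum). They left open whether a good preconditioner or a large batch brings one close enough to these settings.

Later work has clarified the effects of anisotropy and noise. Collins-Woodfin et al. (2024) showed that idealized line search without momentum can be arbitrarily slower than a fixed learning rate on strongly anisotropic least squares. Van Scoy & Lessard (2021) and Mohammadi et al. (2022) studied the tradeoff between speed and noise amplification for momentum with constant parameters. We know of no earlier result that says when greedy learning rates and momenta compete with the best schedule for each individual problem.

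In this work, we show that the boundary is at condition number 2. The table gives the worst-case cost of greedy tuning for fixed $\kappa$. Its last column counts the extra steps needed to reach an excess loss that some schedule reaches in $T$ steps, for targets no smaller than the irreducible loss.

| Condition number | Ratio of expected losses at step $T$ | Extra steps |
|---|---|---|
| $\kappa<2$ | $\Theta(\min\{T,\,1/(2-\kappa)\})$ | $O(1)$ |
| $\kappa=2$ | $\Theta(T)$ | $O(\log T)$ |
| $\kappa>2$ | $\Theta((\kappa-1)^{2T})$ | $\Theta(T)$ |

The failure differs from the premature learning rate decay observed by Wu et al. With a large batch, the greedy schedule can clear the direction of curvature $\kappa$ first, and then take steps suited to curvature 1. Each such step multiplies the noise in the cleared direction by $\kappa-1$. This noise hardly affects the one-step objective until it dominates the loss. A schedule that looks ahead clears the sharp direction last. Our main task is to prove that nothing worse can happen, although the greedy coefficients react nonlinearly to the noise.

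The second part of the paper concerns large $\kappa$. Wu et al. constrained their optimized schedule so that no component of the loss could exceed its initial value. We compute the price of this constraint on geometric spectra. As a consequence, greedy tuning can need $\kappa^{1/2-o(1)}$ steps where $\lceil\log^3\kappa\rceil$ suffice, with a batch size equal to any fixed positive power of $\kappa$.

## 2 NOISY QUADRATIC PROBLEM

### 2.1 BACKGROUND

The noisy quadratic model and its greedy learning rate are due to Schaul et al. (2013), and Wu et al. (2018) added momentum. Without noise, the greedy method is conjugate gradient (CG) (Martens & Grosse, 2015).

Our question thus resembles the study of CG under rounding. It has long been known that errors along large outlying eigenvalues can grow and delay convergence (Jennings, 1977). Greenbaum (1989) related perturbed CG to exact CG on a problem whose eigenvalues are spread over small intervals. We need a comparison with the *original* problem, with a sharp error term. For this we adapt a commutator identity of Paige (1980), and the idea of working with nearly orthogonal Lanczos vectors (Simon, 1984).

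### 2.2 ANALYSIS

#### 2.2.1 Problem formulation

A problem consists of a symmetric matrix $H$ with spectrum in $[1,\kappa]$, a starting point $\theta_0\in\mathbb R^d$, and i.i.d. mean-zero vectors $c_t$ with finite covariance. At step $t$ the optimizer sees the gradient of $\frac12(\theta-c_t)^\top H(\theta-c_t)$ and updates

$$v_{t+1}=\mu_tv_t-\alpha_tH(\theta_t-c_t),\qquad \theta_{t+1}=\theta_t+v_{t+1},$$

with $v_0=0$ and $\mu_0=0$. Twice the expected loss is $\ell_t+N$, where

$$\ell_t=\mathbb E[\theta_t^\top H\theta_t],\qquad N=\mathbb E[c_0^\top Hc_0].$$

We call $\ell_t$ the *excess loss* and $N$ the *floor*.

A *schedule* is a deterministic sequence of real pairs $(\alpha_t,\mu_t)$, which may depend on the problem and the horizon. The *greedy* schedule chooses each pair to minimize $\ell_{t+1}$. Its excess loss $\ell_t^{\rm gr}$ is nonincreasing, since the pair $(0,0)$ is allowed.

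Our upper bounds allow any noise covariance. Our examples all use $c_t\sim\mathcal N(0,H^{-1}/b)$, which we call *batch size $b$*. For $b=1$ this is the noise in the experiments of Wu et al. It gives $N=d/b$.

Throughout, $C$ denotes constants that depend only on an upper bound for $\kappa$.

#### 2.2.2 Two benchmarks

The excess loss of noiseless CG is

$$\ell_T^{\rm cg}=\min\{\theta_0^\top Hp(H)^2\theta_0:\ \deg p\le T,\ p(0)=1\}.$$

Every schedule has $\mathbb E\theta_T=p(H)\theta_0$ for such a polynomial. Hence every schedule has $\ell_T\ge\ell^{\rm cg}_T$.

If $H$ has distinct eigenvalues $h_1<\dots<h_T$, the *sweep* uses no momentum and the learning rates $1/h_1,\dots,1/h_T$ in that order. In the eigenspace of $h_i$, the rate $1/h_i$ replaces the iterate by a noise sample. Each later step takes a convex combination with a fresh sample. Therefore the sweep ends with $\ell_T\le N$. When $\kappa>2$, its intermediate losses can be very large.

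#### 2.2.3 The threshold

Define

$$R_T(\kappa)=\sup\frac{\ell_T^{\rm gr}+N}{\inf_{\text{schedules}}\ell_T+N},\qquad K_T=\sum_{j=0}^{T-1}(\kappa-1)^{2j},$$

where the supremum is over problems of all dimensions with $N>0$.

**Theorem 1** (Worst-case cost of greedy tuning)**.** *For every problem and every $T\ge1$,*

$$\ell_T^{\rm gr}\le\ell_T^{\rm cg}+CK_TN. \tag{1}$$

*Moreover,*

$$\tfrac12(1+K_T)\le R_T(\kappa)\le1+CK_T.$$

*For every $\varepsilon>0$, there are $H$ and $\theta_0$ whose ratio is at least $\frac12(1+K_T)-\varepsilon$ for all sufficiently large batch sizes.*

For $\kappa<2$, the greedy schedule therefore stays within $O(N/(2-\kappa))$ of noiseless CG at all times, in every dimension. The next theorem measures the cost in steps.

**Theorem 2** (Delay)**.**

*(a) If some schedule has $\ell_T\le\varepsilon$, where $\varepsilon\ge N$, then $\ell_t^{\rm gr}\le\varepsilon$ for all $t\ge T+C\log(1+K_T)$.*

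*(b) For each $\kappa>2$ there is $c>0$ with the following property. For all large $T$, there are $H$ and $\theta_0$ in dimension $T$ such that, for all sufficiently large batch sizes, the sweep has $\ell_T\le N$ while*

$$\ell^{\rm gr}_{T+\lfloor cT\rfloor}\ge e^{cT}N.$$

Both theorems concern the approach to the floor. They do not compare the rates at which excess losses vanish far below $N$.

## 3 THE PRICE OF KEEPING THE LOSS BOUNDED

### 3.1 BACKGROUND

Call a schedule *capped* if the excess loss in each eigendirection never exceeds its initial value. This is the constraint used by Wu et al. The order of large steps is known to govern intermediate growth (Agarwal et al., 2021).

The closest lower bound we know is by Musco et al. (2018). They constructed spectra with polylogarithmically many eigenvalues for which approximating $1/x$ on small surrounding intervals requires degree $\Omega(\kappa^{1/5})$. They expected the exponent to improve to $1/2$. Their bound concerns polynomials, and does not by itself constrain an algorithm. We show that bounded expected loss forces an approximation of this kind. We then use logarithmic potentials, a standard tool for iterative methods (Driscoll et al., 1998; Kelner et al., 2022).

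### 3.2 GEOMETRIC SPECTRA

The *geometric problem* has diagonal $H$ with

$$h_j=\kappa^{j/(d-1)},\qquad\theta_{0,j}=h_j^{-1/2}\qquad(0\le j<d),$$

and batch size $b\ge16d$. Thus $\ell_0=d$. We say that it is *solved* at time $T$ if $\ell_T\le1/16$. The sweep solves it in $d$ steps.

**Theorem 3** (Exponent for capped schedules)**.** *Let $\kappa\to\infty$ with $d=\kappa^{o(1)}$ and*

$$\frac{\log\kappa\,\log b}{2d}\to\lambda\in[0,\infty).$$

*Let $a(\lambda)\in(0,\frac12]$ be the unique root of $\pi\cot(\pi a)=\lambda a$ in that interval.*

*(a) Suppose $d/\log^2\kappa\to\infty$. Any schedule that solves the problem with $\max_t\ell_t\le\exp(o(d/\log\kappa))$ takes at least $\kappa^{a(\lambda)-o(1)}$ steps. The same holds for any method whose iterates are $\theta_0$ plus linear combinations of its past stochastic gradients, with deterministic scalar coefficients.*

*(b) Suppose $d/\log^5\kappa\to\infty$ and $\lambda>0$. Then some capped schedule without momentum solves the problem in at most $\kappa^{a(\lambda)+o(1)}$ steps.*

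Part (a) covers the greedy schedule and all capped schedules, since these have $\ell_t\le d$. Under the assumptions of (b), the optimal capped exponent is therefore exactly $a(\lambda)$, and momentum cannot improve it. Taking $d=\lceil\log^3\kappa\rceil$ and $b$ a fixed positive power of $\kappa$ in (a) gives the separation stated in the introduction.

## 4 CONCLUSION

On noisy quadratics, preconditioning makes greedy tuning uniformly competitive exactly when it brings the condition number below 2. At or above that threshold, large batches do not restore a uniform guarantee. On geometric spectra, merely forbidding a rise in the loss can cost a power of $\kappa$ in steps. We have not determined the threshold for lookahead of several steps, or whether the greedy schedule attains the exponent $a(\lambda)$.

# A PROOFS OF THEOREMS

Sections A.1 and A.2 establish identities for the greedy schedule. Theorem 1 is proved in A.3 and A.4, Theorem 2 in A.5, and Theorem 3 in A.6. Until A.6, all iterates and coefficients are greedy.

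## A.1 Greedy dynamics

We regard random vectors as elements of a Hilbert space, with $\langle x,y\rangle=\mathbb E[x^\top y]$ and $\|x\|_H^2=\langle x,Hx\rangle$. Put

$$g_t=H\theta_t,\qquad\hat g_t=g_t-Hc_t,\qquad\gamma_t=\|g_t\|^2,\qquad\nu=\langle c_0,H^3c_0\rangle.$$

Then $\ell_t\le\gamma_t\le\kappa\ell_t$ and $\nu\le\kappa^2N$.

**Lemma 1.** *If $\ell_t>0$, the greedy choice at step $t$ is unique, and*

$$\langle g_{t+1},g_t\rangle=\alpha_t\nu,\qquad\ell_t-\ell_{t+1}=\|v_{t+1}\|_H^2=\alpha_t\gamma_t,\qquad\frac{\gamma_t}{\kappa\gamma_t+\nu}\le\alpha_t\le1. \tag{2}$$

*For $t\ge1$ we also have*

$$\beta_t:=\frac{\mu_t\alpha_{t-1}}{\alpha_t}=\frac{\gamma_t-\alpha_{t-1}\nu}{\gamma_{t-1}}\le\kappa. \tag{3}$$

*Proof.* The normal equations say that $g_{t+1}$ is orthogonal to $\hat g_t$ and $v_t$, and hence to $v_{t+1}$. Likewise $g_t\perp v_t$. Independence of $c_t$ gives

$$\langle g_{t+1},g_t\rangle=\langle g_{t+1},Hc_t\rangle=\alpha_t\nu.$$

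Next, $\|v_{t+1}\|_H^2=\langle v_{t+1},g_{t+1}-g_t\rangle=\alpha_t\gamma_t$, and this equals $\ell_t-\ell_{t+1}$ by Pythagoras. The decrease is at most $\ell_t\le\gamma_t$. It is at least the best decrease with $\mu_t=0$, which is at least $\gamma_t^2/(\kappa\gamma_t+\nu)$. This proves (2).

For $t\ge1$, the equation $\langle g_{t+1},v_t\rangle=0$ reads

$$\mu_t\|v_t\|_H^2=\alpha_t\langle g_t,g_t-g_{t-1}\rangle.$$

Together with $\gamma_t\le\kappa\gamma_{t-1}$, this gives (3). Finally, $v_t\ne0$, $\langle g_t,v_t\rangle=0$ and $\langle g_t,\hat g_t\rangle>0$, so the two search directions are linearly independent. At $t=0$ there is a single, nonzero, direction. □

In particular,

$$\ell_t\ge N,\ \ell_t>0\quad\Longrightarrow\quad\alpha_t\ge\frac1{\kappa+\kappa^2},\qquad\ell_{t+1}\le\Big(1-\frac1{\kappa+\kappa^2}\Big)\ell_t. \tag{4}$$

Define polynomials by $q_{s,s-1}=0$, $q_{s,s}=1$ and

$$q_{s,t+1}(z)=(1+\mu_t-\alpha_tz)q_{s,t}(z)-\mu_tq_{s,t-1}(z). \tag{5}$$

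With $p_t=q_{0,t}$ and $u_{s,t}=\alpha_sq_{s+1,t}$, the iterates are

$$\theta_t=p_t(H)\theta_0+\sum_{s<t}u_{s,t}(H)Hc_s. \tag{6}$$

Call $n\ge1$ *regular* if $\ell_{n-1}>0$ and $\beta_1,\dots,\beta_{n-1}>0$. For regular $n$, let $J_n$ be the symmetric tridiagonal matrix, indexed by $0,\dots,n-1$, with

$$J_{tt}=\frac{1+\mu_t}{\alpha_t},\qquad J_{t-1,t}=B_t:=\frac{\sqrt{\beta_t}}{\alpha_{t-1}}.$$

Write $J_{[s,t)}$ for its principal submatrix on $s,\dots,t-1$. Since $\alpha_{t-1}\alpha_tB_t^2=\mu_t$, expansion along the last row gives

$$q_{s,t}(z)=\alpha_s\cdots\alpha_{t-1}\det(J_{[s,t)}-z). \tag{7}$$

**Lemma 2.** *Let $t$ be regular, and suppose the spectrum of $J_t$ lies in $[1-\delta,\kappa+\delta]$, where $0\le\delta<1$. For $s<t$ and $z$ in that interval,*

$$|u_{s,t}(z)|\le\hat\rho^{\,t-1-s},\qquad\hat\rho=\frac{\kappa-1+2\delta}{1-\delta}.$$

*Proof.* By (3), $0<\mu_j\le\alpha_j\gamma_j/(\alpha_{j-1}\gamma_{j-1})$ for $1\le j<t$. So (5) and (2) give

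$$0<u_{s,t}(0)=\alpha_s\sum_{j=s}^{t-1}\mu_{s+1}\cdots\mu_j\le\frac1{\gamma_s}\sum_{j=s}^{t-1}\alpha_j\gamma_j\le\frac{\ell_s}{\gamma_s}\le1.$$

By (7) and interlacing, each of the $t-1-s$ roots $r$ of $u_{s,t}$ lies in the interval. Hence $|1-z/r|\le\hat\rho$ for each root. □

## A.2 Loss of orthogonality

For regular $n$ and $t<n$, define

$$\hat\gamma_t=\gamma_0\beta_1\cdots\beta_t,\qquad x_t=(-1)^tg_t/\sqrt{\hat\gamma_t}.$$

Let $X_n$ be the operator from $\mathbb R^n$ to the Hilbert space with columns $x_0,\dots,x_{n-1}$.

**Lemma 3.** *Let $n$ be regular. Let $\zeta\ge1$ bound $|u_{s,t}(h)|$ for all $s<t<n$ and $h\in[1,\kappa]$. Every unit eigenvector $y$ of $J_n$, with eigenvalue $r$, satisfies*

$$\|X_ny\|^2\operatorname{dist}(r,[1,\kappa])\le CN\zeta\sum_{t<n}\hat\gamma_t^{-1}. \tag{8}$$

*Furthermore,*

$$\|X_n^*g_n\|\le CN\zeta\,\max_{t<n}\|u_{t,n}(J_n)\|\,\sum_{s<n}(n-s)\hat\gamma_s^{-1/2}. \tag{9}$$

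*Proof.* Drop the subscripts on $X_n$ and $J_n$. Let $e_s$ be the standard basis vectors, and $e=e_{n-1}$. The update gives

$$g_{t+1}=(1+\mu_t-\alpha_tH)g_t-\mu_tg_{t-1}+\alpha_tH^2c_t.$$

In matrix form this is

$$HX=XJ+we^\top+F,\qquad w=\frac{(-1)^ng_n}{\alpha_{n-1}\sqrt{\hat\gamma_{n-1}}}, \tag{10}$$

where column $s$ of $F$ is $(-1)^sH^2c_s/\sqrt{\hat\gamma_s}$. Put $\psi=X^*w$ and $\Phi=X^*F$. By (6), $\Phi$ is strictly lower triangular, with

$$|\Phi_{ts}|\le\kappa^3N\zeta/\sqrt{\hat\gamma_s\hat\gamma_t}.$$

Write $G=X^*X=D+U+U^\top$, with $D$ diagonal and $U$ strictly upper triangular. Following Paige, consider the upper triangular matrix

$$M=JU-UJ-\psi e^\top.$$

Since $X^*HX=GJ+\psi e^\top+\Phi$ is symmetric,

$$M-M^\top=\Phi-\Phi^\top-(JD-DJ).$$

This determines the entries of $M$ above the diagonal. The matrix $JD-DJ$ is tridiagonal, and (3) gives

$$(JD-DJ)_{s,s+1}=B_{s+1}\Big(\frac{\gamma_{s+1}}{\hat\gamma_{s+1}}-\frac{\gamma_s}{\hat\gamma_s}\Big)=\frac\nu{\sqrt{\hat\gamma_s\hat\gamma_{s+1}}}.$$

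For the diagonal, (2) gives $B_{s+1}G_{s,s+1}=-\nu/\hat\gamma_s$ and $\psi_{n-1}=-\nu/\hat\gamma_{n-1}$. Thus $M_{ss}=(1-\beta_s)\nu/\hat\gamma_s$, where $\beta_0=0$. Altogether,

$$|M_{st}|\le CN\zeta/\sqrt{\hat\gamma_s\hat\gamma_t}. \tag{11}$$

If $Jy=ry$, then $y^\top(JU-UJ)y=0$, and therefore

$$y^\top My=-(y^\top\psi)\,y_{n-1}. \tag{12}$$

Equations (10) and (12) give

$$\langle Xy,HXy\rangle-r\|Xy\|^2=y^\top(\Phi-M)y.$$

Bounding the right side by the Frobenius norm of $\Phi-M$ proves (8).

To prove (9), solve $Jy=ry$ from the last row upward and use (7). This gives

$$y_t=(-1)^{n-1-t}\frac{\sqrt{\hat\gamma_t}}{\alpha_{n-1}\sqrt{\hat\gamma_{n-1}}}\,u_{t,n}(r)\,y_{n-1}.$$

In particular $y_{n-1}\ne0$. Substitute this for $y_t$ in $y^\top My=\sum_{s\le t}M_{st}y_sy_t$, and cancel $y_{n-1}$ in (12). The resulting equation holds for a basis of eigenvectors, so

$$X^*g_n=\sum_{s\le t<n}(-1)^tM_{st}\sqrt{\hat\gamma_t}\;u_{t,n}(J)\,e_s.$$

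Now (11) gives (9). □

## A.3 The upper bound in Theorem 1

If $N=0$, the greedy method is CG. So assume $N>0$.

**Choice of interval.** Put

$$\rho=\kappa-1,\quad K=K_T,\quad P=\max(1,\rho)^{T-1},\quad\tau=\max(1/T,\,2-\kappa),\quad\delta=\frac\tau{4\kappa+4}.$$

The quantity $\hat\rho$ of Lemma 2 is then at most $\rho+\tau/2$. We claim that

$$P^2\le K,\qquad\max_{j<T}\hat\rho^{\,j}\le CP,\qquad\sum_{j<T}\hat\rho^{\,2j}\le CK,\qquad P/K\le C\delta. \tag{13}$$

The first inequality is immediate, as is the case $T=1$. For $T\ge2$ there are two cases.

- If $\tau=1/T$, then $\rho\ge1-1/T\ge1/2$, so $\hat\rho^{\,j}\le3\rho^j$ for $j<T$. The arithmetic–geometric mean inequality gives $K\ge T\rho^{T-1}\ge TP/3$.
- If $\tau=1-\rho>1/T$, then $P=1$, $\hat\rho\le1-\tau/2$, and $K\ge(1-e^{-2})/(2\tau)$.

In both cases (13) follows.

**Steps well above the floor.** Let $\Lambda\ge2\kappa^2$ be a large constant, fixed below. Until then, no constant $C$ depends on it. Call $n\in\{1,\dots,T\}$ *early* if $\ell_{n-1}\ge\Lambda KN$.

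If $n$ is early, so are all smaller positive indices, and $n$ is regular by (3). The geometric decay in (4) gives

$$\sum_{t<n}\ell_t^{-1}\le C\ell_{n-1}^{-1},\qquad\sum_{t<n}(n-t)\ell_t^{-1/2}\le C\ell_{n-1}^{-1/2}. \tag{14}$$

Consequently, for $t<n$,

$$\frac{\hat\gamma_t}{\gamma_t}=\prod_{s=1}^t\Big(1-\frac{\alpha_{s-1}\nu}{\gamma_s}\Big)\in[1-C/\Lambda,\,1].$$

In particular $\hat\gamma_t\ge\ell_t/2$ when $\Lambda$ is large.

We prove by induction that every early $n$ satisfies

$$\operatorname{spec}(J_n)\subset[1-\delta,\kappa+\delta],\qquad\|X_n^*g_n\|\le C_1KN/\sqrt{\ell_{n-1}}, \tag{15}$$

with $C_1$ independent of $\Lambda$. Assume this for all smaller indices.

The diagonal entries of $X_n^*X_n$ are within $C/\Lambda$ of 1. For $t\ge1$, the part of column $t$ above the diagonal has norm

$$\|X_t^*g_t\|/\sqrt{\hat\gamma_t}\le2C_1KN/\ell_t.$$

Summing with (14) gives

$$\|X_n^*X_n-I\|\le C(1+C_1)/\Lambda\le1/4 \tag{16}$$

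for large $\Lambda$.

By the induction hypothesis, Lemma 2 and (13), we may take $\zeta=CP$ in Lemma 3. Then (8) and (16) place every eigenvalue of $J_n$ within distance

$$CNP/\ell_{n-1}\le CP/(\Lambda K)\le\delta$$

of $[1,\kappa]$, for large $\Lambda$. This is the first half of (15).

Lemma 2 now applies to $J_n$ and gives $\|u_{t,n}(J_n)\|\le CP$. So (9) and (14) yield

$$\|X_n^*g_n\|\le CP^2N/\sqrt{\ell_{n-1}}.$$

The constant here depends on neither $C_1$ nor $\Lambda$. We take it as $C_1$ and choose $\Lambda$ afterward. Since $P^2\le K$, the induction is complete.

**Comparison with CG.** If $T$ is not early, then $\ell_T\le\Lambda KN$ and (1) holds. Suppose $T$ is early. By (6), Lemma 2 and (13), every $t\le T$ satisfies

$$V_t:=\|\theta_t-\mathbb E\theta_t\|_H^2\le\kappa^2N\sum_{j<t}\hat\rho^{\,2j}\le CKN.$$

Let $X=X_T$, and let $\bar X$ have columns $\mathbb Ex_t$. Then

$$\|X-\bar X\|^2\le\sum_{t<T}\kappa V_t/\hat\gamma_t\le C/\Lambda.$$

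Fix $\Lambda$ so that this is also at most $1/16$. By (16), $\|\bar Xy\|\ge\|y\|/2$ for all $y$. The $T$ columns of $\bar X$ therefore form a basis of the Krylov space

$$\mathcal K=\operatorname{span}(g_0,Hg_0,\dots,H^{T-1}g_0).$$

Let $\theta^{\rm cg}$ minimize $\|\cdot\|_H$ on $\theta_0+\mathcal K$, so that $H\theta^{\rm cg}\perp\mathcal K$. Write $\xi=\mathbb E\theta_T-\theta^{\rm cg}=\bar Xy$, where $\|y\|\le2\|\xi\|_H$. By (15),

$$\|\xi\|_H^2=\langle\mathbb Eg_T,\bar Xy\rangle=\langle g_T,Xy\rangle-\langle g_T-\mathbb Eg_T,(X-\bar X)y\rangle\le C\sqrt{KN}\,\|y\|.$$

Thus $\|\xi\|_H^2\le CKN$. Since $\ell_T=\ell_T^{\rm cg}+\|\xi\|_H^2+V_T$, we obtain (1). Every schedule has excess loss at least $\ell_T^{\rm cg}$, so $R_T(\kappa)\le1+CK_T$. □

## A.4 The lower bound in Theorem 1

**Lemma 4.** *Let $H$ have exactly $T$ distinct eigenvalues $h_i$, and let a fraction $\omega_i>0$ of $\|g_0\|^2$ lie in the eigenspace of $h_i$. As $b\to\infty$, the first $T$ greedy pairs converge to the noiseless ones, $\gamma_T\to0$, and $\gamma_{T-1}$ has a positive limit. The noiseless quantities satisfy*

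$$e_0^\top(J_T-z)^{-1}e_0=\sum_i\frac{\omega_i}{h_i-z},\qquad h_iu_{0,T}(h_i)=\omega_i\prod_{j\ne i}\Big(1-\frac{h_i}{h_j}\Big). \tag{17}$$

*Proof.* Noiseless CG terminates at exactly step $T$. By Lemma 1, its normal equations are nonsingular at every step $t<T$. Induction on $t$ therefore gives convergence of the coefficients and second moments.

Without noise the $x_t$ are orthonormal, and (10) becomes $HX_T=X_TJ_T$. This gives the first identity. By Cramer's rule and (7), its left side equals $u_{0,T}(z)/p_T(z)$, where $p_T(z)=\prod_j(1-z/h_j)$. Comparing residues gives the second. □

The lower bound is trivial if $T=1$ or $\kappa=1$. Otherwise, give $H$ the eigenvalue $\kappa$ with multiplicity $m$, and $T-1$ distinct simple eigenvalues in $[1,1+\eta]$. Put a fraction $1-\eta$ of $\|g_0\|^2$ in the top eigenspace, and divide the rest equally.

By (17), the noiseless $J_T$ has these $T$ distinct eigenvalues, and its top unit eigenvector $y$ has $y_0^2=1-\eta$. As $\eta\to0$,

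$$J_T=I+(\kappa-1)yy^\top+O(\eta)\longrightarrow\operatorname{diag}(\kappa,1,\dots,1).$$

We have $1/\alpha_0=J_{00}$. For $t\ge1$, we have $1/\alpha_t=J_{tt}-\alpha_{t-1}B_t^2$ and $\mu_t=\alpha_t\alpha_{t-1}B_t^2$. So the learning rates tend to $1/\kappa,1,\dots,1$ and the momenta tend to zero. Hence

$$\sum_{s<T}\big(\kappa u_{s,T}(\kappa)\big)^2\longrightarrow(\kappa-1)^{2(T-1)}+\kappa^2\sum_{j=0}^{T-2}(\kappa-1)^{2j}\ge K_T.$$

These noiseless quantities do not depend on $m$. At batch size $b$, (6) gives

$$\frac{\ell_T^{\rm gr}}N\ge\frac m{m+T-1}\sum_{s<T}\big(\kappa u_{s,T}(\kappa)\big)^2.$$

Choose $\eta$ small and $m$ large. By Lemma 4, $\ell_T^{\rm gr}\ge(K_T-2\varepsilon)N$ for all large $b$. The sweep has $\ell_T+N\le2N$, which completes the proof. □

## A.5 Proof of Theorem 2

**Part (a).** Theorem 1 gives $\ell_T^{\rm gr}\le(1+CK_T)\varepsilon$. Until the excess loss is at most $\varepsilon$, it contracts as in (4).

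**Part (b).** Fix $\eta\in(0,1)$ such that

$$\varrho:=\frac{\kappa-\eta}{1+\eta}-1>1.$$

Let $m=\lfloor\epsilon T\rfloor+1$, with $\epsilon>0$ chosen below. Give $H$ the $m$ *top* eigenvalues $h_i=\kappa-i\eta/m$ for $0\le i<m$, and $T-m$ distinct eigenvalues in $[1,1+\eta]$. Choose $\theta_0$ so that every $\omega_i=1/T$.

Put $\chi=\eta/(2e\kappa)$. For each top index $i$,

$$\pi_i:=\prod_{j<m,\ j\ne i}\Big|1-\frac{h_i}{h_j}\Big|\ge\Big(\frac\eta{m\kappa}\Big)^{m-1}i!\,(m-1-i)!\ge\chi^{m-1}.$$

Here we used $\binom{m-1}{i}\le2^{m-1}$ and $(m-1)!\ge(m/e)^{m-1}$. By Lemma 4,

$$\lim_{b\to\infty}|h_iu_{0,T}(h_i)|\ge\chi^m\varrho^{T-m}/T. \tag{18}$$

If $\deg r<m$ and $r(0)=1$, Lagrange interpolation gives $1\le\sum_{i<m}|r(h_i)|/\pi_i$. Therefore

$$\max_{i<m}|r(h_i)|\ge\chi^m/m. \tag{19}$$

Choose $\epsilon$, and then $c\in(0,\epsilon]$, so small that for all large $T$,

$$A:=\frac1T\Big(\frac{\chi^{2m}\varrho^{T-m}}{mT}\Big)^2>e^{cT}.$$

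We show by induction on $k=0,\dots,m-1$ that $\liminf_{b\to\infty}\ell_{T+k}/N\ge A$. By (6),

$$\ell_t/N\ge T^{-1}\max_{i<m}|h_iu_{0,t}(h_i)|^2.$$

So (18) settles $k=0$.

For $k\ge1$, the induction hypothesis gives $\ell_t\ge N$ for all $t<T+k$ and large $b$. By (2)–(4), these steps have $\alpha_t\le1$ and $|\mu_t|\le C\gamma_t/\gamma_{t-1}\le C$. Lemma 4 then gives $\mu_T\to0$.

Replacing $\mu_T$ by zero in (5) thus changes $u_{0,T+k}(h_i)$ by $o(1)$. It follows that

$$u_{0,T+k}(h_i)=r_b(h_i)\,u_{0,T}(h_i)+o(1),$$

where $r_b$ is a polynomial of degree at most $k$ with $r_b(0)=1$. Equations (18) and (19) complete the induction. Taking $k=\lfloor cT\rfloor$ proves the claim. □

## A.6 Proof of Theorem 3

Write $L=\log\kappa$ and $\Delta=L/(d-1)$. Then $\Delta L\to0$ and $\frac12\Delta\log b\to\lambda$. Extend the definition $h_j=e^{j\Delta}$ to all integers $j$.

For fixed $a\in(0,\frac12)$, put $w_j=h_j^a$ and $f_{ij}=\log|1-h_i/h_j|$. Then

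$$\sum_{j\in\mathbb Z\setminus\{i\}}w_jf_{ij}=w_iS,\qquad S=\sum_{k\ne0}e^{ak\Delta}\log|1-e^{-k\Delta}|.$$

The function $e^{ax}\log|1-e^{-x}|$ has exponentially decaying tails and a single logarithmic singularity, so these Riemann sums converge. A standard Mellin integral gives the limit:

$$\Delta S\longrightarrow\int_0^\infty y^{-a-1}\log|1-y|\,dy=\frac{\pi\cot(\pi a)}a=:\lambda_a. \tag{20}$$

Note that $\lambda_a$ is strictly decreasing in $a$.

### A.6.1 Lower bound

Fix $a<a(\lambda)$, so that $\lambda_a>\lambda$. We may assume $T\le\kappa$. Let $Q=\max_{t\le T}\ell_t\ge1$, and put

$$\eta=\frac1{8\kappa Q\sqrt b}.$$

Then $\Delta\log(1/\eta)\to\lambda$.

**From bounded loss to small polynomials.** Write the method as $\theta_t=\theta_0-\sum_{s<t}W_{ts}\hat g_s$, with $W$ strictly lower triangular. Define

$$p(z)=(I+zW)^{-1}\mathbf 1,\qquad Z(h)=(I+hW)^{-1}hW.$$

The entry $p_t$ is a polynomial of degree at most $t$, with $p_t(0)=1$. At time $t$, the excess loss in a direction of curvature $h$ is

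$$p_t(h)^2+\frac1b\sum_sZ_{ts}(h)^2.$$

So each eigenvalue $h$ satisfies

$$\|p(h)\|_\infty\le\sqrt Q,\qquad\|Z(h)\|_{\infty\to\infty}\le\sqrt{TbQ},\qquad|p_T(h)|\le1/4.$$

For complex $z=h(1+\zeta)$ with $|\zeta|\le\eta$, we have

$$p(z)=p(h)-\zeta Z(h)p(z),\qquad\|\zeta Z(h)\|_{\infty\to\infty}\le\frac1{8\sqrt Q}.$$

Hence $\|p(z)\|_\infty\le2\sqrt Q$, and then $|p_T(z)|\le1/2$. This holds on every disc $|z-h_i|\le\eta h_i$ with $0\le i<d$.

**The degree bound.** Let

$$\Psi(z)=\sum_{j=0}^{d-1}w_j\log|1-z/h_j|,\qquad\bar w=\sum_{j=0}^{d-1}w_j\in[\kappa^a,\,d\sqrt\kappa].$$

On the boundary of disc $i$, term $i$ of $\Psi$ equals $w_i\log\eta$. Replacing $z$ by $h_i$ in the other terms changes their sum by $O(\eta\bar w/\Delta)=o(1)$.

Compare that sum with the sum over all integers $j\ne i$. The missing terms with $j\ge d$ are negative. Those with $j<0$ total at most

$$\sum_{k\ge1}e^{-ak\Delta}(L+k\Delta)=O_a(d).$$

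By (20), $S\ge\log(1/\eta)$ for large $\kappa$. Thus on every boundary circle,

$$\Psi\ge w_i\big(S-\log(1/\eta)\big)-O_a(d)\ge-O_a(d).$$

The function $\log|p_T|-(T/\bar w)\Psi$ is subharmonic outside the discs, bounded above at infinity, and zero at the origin. The maximum principle gives

$$0\le-\log2+O_a(Td/\bar w).$$

Hence $T\ge\kappa^{a-o(1)}$. Letting $a\uparrow a(\lambda)$ proves part (a). □

### A.6.2 Upper bound

Fix $a\in(a(\lambda),\frac12)$, so that $0<\lambda_a<\lambda$.

**Construction.** Set

$$d'=d+\lceil(\log L)/\Delta\rceil\le2d,\qquad\tau_0=1/(e^{a\Delta}-1).$$

For $0\le j<d'$, draw independent uniform phases $\phi_j\in[0,1]$. Mark the times

$$(\tau_0+\phi_j+k)/w_j,\qquad k=0,1,\dots,$$

that are at most $\tau_0+1$, and label them $j$. Visit all marks in increasing order of time. At a mark labeled $j$, take a step with learning rate $1/h_j$ and no momentum.

There are $T\le\kappa^{a+o(1)}$ steps. For large $\kappa$, both $T$ and all the $w_j$ with $j<d'$ are at most $\sqrt\kappa$. Since $(\tau_0+1)/w_j=\tau_0/w_{j-1}$, every label appears, and first appearances come in decreasing order of $j$.

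**Growth between consecutive marks.** Fix $i<d$ and an interval $I\subset[\tau_0/w_i,\tau_0+1]$ of length at most $1/w_i$. Let $n_j(I)$ count the marks labeled $j$ in $I$, and put

$$Y_i(I)=\sum_{j\ne i}n_j(I)f_{ij}.$$

Label $j$ has intensity $w_j$ from time $\tau_0/w_j$ onward. At any time in $I$, the active labels are $j_0\le j<d'$ for some $j_0\le i$.

If $h_{j_0}>h_i/2$, all active terms $w_jf_{ij}$ are negative. Otherwise all omitted terms with $j<j_0$ are positive, and the omitted terms with $j\ge d'$ have total size $o(w_i/\Delta)$. In both cases the active terms sum to at most $w_i(\lambda_a+o(1))/\Delta$. Integrating over $I$ gives

$$\mathbb EY_i(I)\le(\lambda_a+o(1))/\Delta.$$

The counts $n_j(I)$ are independent, and each almost surely takes one of two consecutive values. Also $|f_{ij}|\le L$ for large $\kappa$. Hoeffding's inequality gives

$$\Pr\big[Y_i(I)>\mathbb EY_i(I)+3L\sqrt{d'L}\,\big]\le\kappa^{-18}.$$

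Take a union bound over $i$ and over intervals with endpoints in $\kappa^{-3}\mathbb Z$. There are at most $\kappa^7$ such choices.

With probability $1-O(Td'\kappa^{-5/2})=1-o(1)$, no two marks are within $\kappa^{-3}$ of each other. In that case, rounding an interval inward to the grid changes $Y_i$ by at most $2L$. The assumption $d/L^5\to\infty$ gives $L\sqrt{d'L}=o(1/\Delta)$. We can therefore fix the phases so that

$$Y_i(I)\le(\lambda_a+o(1))/\Delta \tag{21}$$

for all $i$ and all such intervals $I$. The schedule is now deterministic.

**Verification.** Before the first mark labeled $i$, all learning rates are below $1/h_i$. The excess loss $E$ in direction $i$ starts at 1 and evolves by $E\mapsto(1-x)^2E+x^2/b$ with $x\in[0,1]$. It therefore stays at most 1.

Each mark labeled $i$ erases the past of coordinate $i$. From then on, that coordinate is a sum of at most $T$ independent noise terms. Each is injected with a factor $\alpha_sh_i\le\kappa$, and then multiplied by a factor of modulus $\exp Y_i(I)$ for an interval covered by (21). Its excess loss is thus at most

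$$\frac{T\kappa^2}b\exp\Big(\frac{2\lambda_a+o(1)}\Delta\Big)=\exp\Big(-\frac{2(\lambda-\lambda_a)-o(1)}\Delta\Big)\le\frac1{16d}.$$

So the schedule is capped and solves the problem. Letting $a\downarrow a(\lambda)$ proves part (b). □
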